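\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lower Bounds for the Method of Continuation for Forward-Backward Stochastic Differential Equations with Delay and Application to LQ Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
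Xu, Tang and Meng solved fully coupled forward-backward equations with delays, advancements and L\'evy noise under domination-monotonicity conditions, by continuation from a decoupled reference system. We ask how many times the reference system must be solved to approximate the solution in mean square, by a method that starts from zero and forms arbitrary linear combinations of whole iterates. We exhibit a scalar linear-quadratic (LQ) problem with constant coefficients, one delay and a growth rate $\gamma>0$. For its Hamiltonian system on $[0,T]$, and their reference systems with constant coefficients and no shifts, accuracy $e^{-\gamma T}$ takes $\exp(e^{(\gamma+o(1))T})$ solves. No choice of step lengths, damping or Krylov acceleration lowers this number. If the delay is removed, $e^{O(T)}$ solves suffice. We also construct a scalar linear system, under the same conditions, whose solution lies at a positive distance from the closed span of all alternating forward-backward Picard iterates started from zero. Finally, for the whole nonlinear class with fixed constants, a doubly exponential number of solves per digit is enough. A singly exponential number is enough if the reference system is replaced by a strongly monotone one.
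\end{abstract}

\section{Introduction}

Antonelli \cite{An} showed that a coupled forward-backward stochastic differential equation (FBSDE) with Lipschitz coefficients may have no solution on a long time interval. The standard remedy is a monotonicity condition, combined with the method of continuation of Hu and Peng \cite{HP}, Yong \cite{Yo} and Peng and Wu \cite{PW}. The equation is joined by a homotopy to an explicitly solvable reference system, and solvability is carried along the homotopy in finitely many Picard steps. Yu \cite{Yu} adapted the method to domination-monotonicity conditions, which fit the Hamiltonian systems of LQ problems.

When the state equation has a delay, the adjoint equation is anticipated in the sense of Peng and Yang \cite{PY}. The resulting systems were studied by Chen and Wu \cite{CW}, and with the Teugels martingales of a L\'evy process \cite{NS} by Li and Wu \cite{LW}. Xu, Tang and Meng \cite{XTM} treated the following fully coupled equation, which they call an FBSDELDA:
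\begin{equation}\label{sys}
\left\{\begin{aligned}
dx&=b(t,\theta,\theta_-,u_+)\,dt+\sigma(t,\theta,\theta_-,u_+)\,dW+\sum_i g^{(i)}(t,\theta,\theta_-,u_+)\,dH^{(i)},\\
dy&=f(t,\theta,x_-,\theta_+)\,dt+z\,dW+\sum_i k^{(i)}dH^{(i)},\qquad t\in[0,T],\\
x(0)&=0,\qquad y(T)=\Phi(x(T)),\qquad \theta=0\ \text{ outside }[0,T].
\end{aligned}\right.
\end{equation}
Here $u=(y,z,k)$, $\theta=(x,u)$, $\theta_-(t)=\theta(t-\delta)$ and $\theta_+(t)=\E^{\mathcal F_t}[\theta(t+\delta)]$. Nonzero initial data can be absorbed into the coefficients. They proved unique solvability under domination-monotonicity conditions, by continuation from a decoupled system \cite[Lemma 3.3]{XTM}.

That proof is constructive. With each Picard iteration truncated, it approximates the solution by solving the decoupled system finitely many times. The count is large, because the steps are short and the iterations are nested. One might hope to reduce it by sharper estimates, longer steps or extrapolation. We show how far such improvements can go.

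Our main result, Theorem \ref{thm:main}, concerns the Hamiltonian system of the scalar problem
\[
dx=-a\,x(t-1)\,dt+(1+v)\,dW,\qquad \text{minimize }\ \frac12\E\Big[\frac1L\int_0^Tv^2dt+Lx(T)^2\Big],
\]
with $a>\pi/2$ and $L\ge1$. Let $\gamma>0$ be the growth rate of $\dot x=-ax(t-1)$, and let $\kappa=Le^{\gamma T}$ be large. Take a reference system of \cite{XTM} with constant coefficients and no shifts. Every method that starts from zero and combines whole continuation iterates linearly needs at least $e^{c\kappa}$ solves to approximate $(x,y,z)$ within $1/\kappa$. This is doubly exponential in $T$, and the top exponent $\gamma$ is exact. For $T=2$, even a fixed small relative accuracy takes $e^{cL}$ solves.

The cause is the oscillation produced by the delay. The homotopy is regular for all real parameters $\alpha\in[0,1]$. However, a zero of the fundamental solution of the delay equation creates two conjugate arcs of singular complex parameters. They bound a channel around $\alpha=1$ whose length is of order $\kappa$ times its width. A polynomial needs degree $e^{c\kappa}$ to separate the middle of this channel from its walls.

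A natural alternative is to solve the forward and the backward equation in turn. Theorem \ref{thm:alt} gives a scalar linear FBSDELDA, satisfying the domination-monotonicity conditions, whose solution is outside the closed span of all such iterates started from zero. On this example damping, averaging, Anderson acceleration and GMRES all fail to converge. Theorem \ref{thm:up} gives upper bounds for the nonlinear class. It shows that doubly exponential growth is the worst case, and that a reference system of the type used in \cite{HP} removes one exponential.

The closest earlier work gives convergence results and error bounds. Bender and Zhang \cite{BZ} analysed an alternating iteration under weak coupling or monotonicity conditions of a dissipative type. Chassagneux, Crisan and Delarue \cite{CCD} turned continuation in time into a recursive algorithm. Fictitious play for coupled FBSDEs appears in \cite{AAL,CLX}. Keyworth \cite{Ke} bounds the error by the residual of the alternating map for a class of monotone systems. Meynard \cite{Me} solves monotone FBSDEs by extragradient methods, so it is known that monotonicity can be exploited algorithmically. Accordingly, Theorem \ref{thm:up} is only a quantitative form of familiar arguments. The new results are Theorems \ref{thm:main} and \ref{thm:alt}; we know of no earlier lower bounds of this kind for FBSDEs.

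We borrow several general ideas. Linear-span lower bounds and their reduction to polynomial approximation on a spectrum are classical \cite{Nem,Nev,DTT}. It is also known that Krylov methods can fail when the spectrum surrounds the point of interest \cite{Nev,CMN}. The exponential loss in analytic continuation along a channel is discussed by Trefethen \cite{Tr}. Our contribution is to produce these configurations in scalar equations satisfying the domination-monotonicity conditions, with explicit fixed data.

Section 2 contains the notation and three deterministic lemmas. In Section 3 we state and prove the main results. Section 4 applies them to the LQ problem and compares it with the problem without delay.

\section{Notations and Preliminaries}

Let $W$ be a $d$-dimensional Brownian motion and $S$ an independent, non-deterministic, real L\'evy process with $\E e^{\varepsilon|S_1|}<\infty$ for some $\varepsilon>0$. Let $(\mathcal F_t)$ be their augmented filtration. The nonzero Teugels martingales $H^{(i)}$ of $S$ satisfy $\langle H^{(i)},H^{(j)}\rangle_t=\delta_{ij}t$. By \cite{NS,BEE}, every $\xi\in L^2(\mathcal F_T)$ has a unique representation
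\begin{equation}\label{rep}
\xi=\E\xi+\int_0^T\phi\,dW+\sum_i\int_0^T\phi^{(i)}dH^{(i)}
\end{equation}
with square integrable predictable integrands. We use the following spaces, and write $\|\cdot\|$ for their norms and those of their factors.

$\bullet$ $\mathbb L$: the Hilbert space of predictable processes $\theta=(x,y,z,k)$ with values in $\R^n\times\R^n\times\R^{n\times d}\times l^2(\R^n)$ and $\E\int_0^T|\theta|^2dt<\infty$. Adapted processes are identified with their predictable versions.

$\bullet$ $\HH=\mathbb L\times L^2(\mathcal F_T;\R^n)$, with elements $w=(\theta,\xi)=(x,u,\xi)$.

$\bullet$ $\mathbb D$: the set of $w\in\HH$ such that $x(0)=0$, $\xi=x(T)$ and
\[
dx=\rho^bdt+\rho^\sigma dW+\sum_i\rho^{g,i}dH^{(i)},\qquad dy=\rho^fdt+z\,dW+\sum_ik^{(i)}dH^{(i)}
\]
for some $(\rho^f,\rho^b,\rho^\sigma,\rho^g)\in\mathbb L$.

For $w\in\mathbb D$ put $\cA w=(\rho^f,\rho^b,\rho^\sigma,\rho^g,-y(T))\in\HH$. It\^o's formula for $\langle x,y\rangle$ gives
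\begin{equation}\label{skew}
\langle\cA w,w\rangle=0 .
\end{equation}

When $n=d=1$, the first chaos kernels of $\xi$ in \eqref{rep} are
\[
[\xi](r)=\E\phi(r),\qquad [\xi]_1(r)=\E\phi^{(1)}(r).
\]
They are linear in $\xi$, commute with time integrals, and satisfy $\int_0^T([\xi]^2+[\xi]_1^2)\,dr\le\E\xi^2$. Conditioning $\xi$ on $\mathcal F_t$ multiplies them by $\mathbf 1_{r\le t}$.

Positive constants $c,C$ may change from line to line. The first two lemmas give a lower and an upper bound for polynomial approximation in a channel. The first uses the usual Phragm\'en--Lindel\"of function of a strip, and the second uses summation by conformal mapping.

\begin{lem}\label{lem:low}
Let $U\ge8$ and let $\zeta:[-U,U]\to\mathbb C$ be a $C^1$ arc with $|\zeta(0)|\le2$, $|\zeta'-1|\le\frac12$ and $0<\Im\zeta\le2$. If $R$ is a real polynomial of degree at most $M$ with $R(0)=1$, then
\[
I:=\int_{-U}^U\frac{|R(\zeta(\tau))|^2}{|\zeta(\tau)|^2}\,d\tau\ \ge\ c\exp\big(-40Me^{-U/8}\big),
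\]
where $c$ is an absolute constant.
\end{lem}

\begin{proof}
The arc lies in the disc $|\zeta|\le2U$. Its real part increases with slope at least $\frac12$, and $\pm\Re\zeta(\pm U)\ge U/4$.

We first bound $R$ on that disc. Divide $[-U,U]$ into $2M+2$ equal intervals. In every second interval choose a point $\tau_j$, $0\le j\le M$, with $|R(\zeta(\tau_j))|^2\le4(M+1)UI$. Then $|\zeta(\tau_i)-\zeta(\tau_j)|\ge|i-j|U/(2M+2)$. Lagrange interpolation gives, for $|\zeta|\le2U$,
\begin{equation}\label{lag}
|R(\zeta)|\le2\sqrt{(M+1)UI}\,\sum_{j=0}^M\frac{(8M+8)^M}{j!\,(M-j)!}\le2e\sqrt{(M+1)UI}\,(16e)^M\le6\sqrt{UI}\,100^M .
\end{equation}

Put $N=1+20Me^{-U/8}$ and $\psi(\zeta)=\exp(N-N\cosh(\zeta/2))$. Since $\cos1>\frac12$,
\[
|\psi(\zeta)|\le e^N\exp\big(-\tfrac N2\cosh(\tfrac12\Re\zeta)\big)\qquad\text{for }|\Im\zeta|\le2 .
\]
The arc, its conjugate and two vertical segments form a contour around $0$. The integral of $R\psi/\zeta$ over this contour has modulus $2\pi$. As $R$ is real, the Cauchy--Schwarz inequality bounds the contribution of the two arcs by $Ce^N\sqrt I$. The vertical segments have length at most $4$. On them $|\zeta|\ge U/4$ and $|\psi|\le e^{N-5M}$, so by \eqref{lag} they also contribute at most $Ce^N\sqrt I$. Hence $\sqrt I\ge ce^{-N}$.
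\end{proof}

\begin{lem}\label{lem:conf}
Let $w_\alpha=\sum_{j\ge1}\alpha^jw^{(j)}$ converge near $0$ in a complex Hilbert space, and let $0<\varepsilon\le1$. Suppose that $q\mapsto w_{q^2}$ extends holomorphically to the $2\varepsilon$-neighbourhood of $[-1,1]$, with norm at most $B$. Then its value at $q=1$ is within
\[
6Be^{1/\varepsilon}\exp\big(-\tfrac16Me^{-1/\varepsilon}\big)
\]
of the real span of $w^{(1)},\dots,w^{(M)}$.
\end{lem}

\begin{proof}
Let $\varrho=\tanh(\frac1{2\varepsilon}+\frac12)$ and $q(\zeta)=2\varepsilon\operatorname{artanh}(\varrho\zeta)$. On the closed unit disc, $|\Re q|\le1+\varepsilon$ and $|\Im q|\le\pi\varepsilon/2$. Hence $\zeta\mapsto w_{q(\zeta)^2}$ is holomorphic there. Its $j$th Taylor coefficient has norm at most $B$ and is a real combination of $w^{(1)},\dots,w^{(j)}$. We have $q(\zeta_0)=1$ for $\zeta_0=\varrho^{-1}\tanh\frac1{2\varepsilon}$, and
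\[
1-\zeta_0\ge\varrho-\tanh\tfrac1{2\varepsilon}\ge\tfrac16e^{-1/\varepsilon}.
\]
Truncating the Taylor series at degree $M$ leaves an error of at most $B\zeta_0^{M}/(1-\zeta_0)$ at $\zeta_0$.
\end{proof}

Next fix $a>\pi/2$. For $\alpha\in\mathbb C$ let $h(\alpha,\cdot)$ be the fundamental solution
\[
\partial_sh(\alpha,s)=-\alpha a\,h(\alpha,s-1)\quad(s>0),\qquad h(\alpha,0)=1,\qquad h(\alpha,s)=0\quad(s<0).
\]
For each $s$ it is a real polynomial in $\alpha$. We recall two classical facts for $\alpha\ge0$. The equation $p+\alpha ae^{-p}=0$ has a root with positive real part if and only if $\alpha a>\pi/2$ \cite{Ha}. If the line $\Re p=\gamma'$ contains no root, then $h(\alpha,s)$ is the sum of the residues of $e^{ps}/(p+\alpha ae^{-p})$ at the finitely many roots to its right, plus $O(e^{\gamma's})$ \cite[Chapter I]{DGVW}.

Let $\gamma>0$ be the largest real part of a root for $\alpha=1$. Since $|p|=ae^{-\Re p}$, the roots with real part $\gamma$ form one conjugate pair $p,\bar p$, where $p=\gamma+i\omega$. They are simple and non-real, and we take $\omega>0$. A root in the right half-plane moves to the right as $\alpha$ increases, because $dp/d\alpha=p/(\alpha(1+p))$. So for $\alpha\in[0,1]$ all roots have real part at most $\gamma$.

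\begin{lem}\label{lem:h}
The following statements hold for all $T\ge2$, with $c,C$ depending only on $a$.

(i) $|h(\alpha,s)|\le Ce^{\gamma s}$ for $|\alpha-1|\le1/T$ and $s\le T$. For each $\eta>0$ there are a constant $C_\eta$ and a complex neighbourhood of $[0,1]$ on which $|h(\alpha,s)|\le C_\eta e^{(\gamma+\eta)s}$ for all $s$.

(ii) There is $s_0\in[1+c,T-c]$ such that
\[
h(1,s_0)=0,\qquad|\partial_sh(1,s_0)|\ge ce^{\gamma T},\qquad|\partial_\alpha h(1,s_0)|\ge cTe^{\gamma T}.
\]
\end{lem}

\begin{proof}
Variation of constants gives
\begin{equation}\label{voc}
h(\alpha,s)=h(\alpha_0,s)-(\alpha-\alpha_0)a\int_0^sh(\alpha_0,s-t)\,h(\alpha,t-1)\,dt .
\end{equation}
By Gronwall's inequality, a bound $|h(\alpha_0,s)|\le C_0e^{\gamma_0s}$ with $\gamma_0\ge0$ implies
\[
|h(\alpha,s)|\le C_0e^{(\gamma_0+aC_0|\alpha-\alpha_0|)s}.
\]
Take $\alpha_0=1$ and $\gamma_0=\gamma$ for the first claim of (i). For the second, take $\gamma_0=\gamma+\eta/2$ at each $\alpha_0\in[0,1]$ and use compactness.

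For $T$ in a bounded range, (ii) holds with $s_0=1+1/a$, since $h(\alpha,s)=1-\alpha a(s-1)$ on $[1,2]$. For large $T$ put $\varphi(s)=e^{ps}/(1+p)$. For some $\gamma'<\gamma$,
\[
h(1,s)=2\Re\varphi(s)+O(e^{\gamma's}).
\]
Thus $h(1,\cdot)$ has a zero $s_0\in[T-1-2\pi/\omega,T-1]$. At this zero $\Re\varphi(s_0)=o(e^{\gamma T})$ and $|\Im\varphi(s_0)|\ge ce^{\gamma T}$. The equation for $h$, formula \eqref{voc} and the relation $-ae^{-p}=p$ give
\begin{align*}
\partial_sh(1,s)&=2\Re\big(p\varphi(s)\big)+O(e^{\gamma's}),\\
\partial_\alpha h(1,s)&=-a\big(h(1,\cdot)*h(1,\cdot)\big)(s-1)=2s\Re\Big(\frac p{1+p}\varphi(s)\Big)+O(e^{\gamma s}).
\end{align*}
Neither $p$ nor $p/(1+p)$ is real, and (ii) follows.
\end{proof}

\section{Iterations for FBSDELDAs with domination-monotonicity conditions}

Write $\Gamma=(f,b,\sigma,g)$, regarded as a map of $\mathbb L$ into itself, and put $\cB(w)=(-\Gamma(\theta),\Phi(\xi))$. Then \eqref{sys} reads $\cA w+\cB(w)=0$. We denote its solution by $w^*=(x^*,u^*,x^*(T))$. A hat denotes a difference, as in $\hat w=w-\bar w$.

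\begin{ass}\label{a1}
The coefficients $f,b,\sigma,g$ are progressively measurable and $\Phi$ is $\mathcal F_T$-measurable. They are square integrable at the origin and Lipschitz with constant $\Lambda$, where $g$ is viewed as $l^2$-valued.
\end{ass}

\begin{ass}\label{a2}
There are constants $\mu,\nu\ge0$, exactly one of them positive, and linear operators $P,Q,G$ of norm at most $\Lambda$, acting on $x,u,\xi$ respectively with values in Hilbert spaces, such that the following hold for all $w,\bar w\in\HH$.

(i) (domination condition) If $\mu>0$, then $\|b(x,u)-b(x,\bar u)\|\le\mu^{-1}\|Q\hat u\|$, and likewise for $\sigma$ and $g$. If $\nu>0$, then $\|f(x,u)-f(\bar x,u)\|\le\nu^{-1}\|P\hat x\|$ and $\|\Phi(\xi)-\Phi(\bar\xi)\|\le\nu^{-1}\|G\hat\xi\|$.

(ii) (monotonicity condition) $\langle\cB(w)-\cB(\bar w),\hat w\rangle\ge\mu\|Q\hat u\|^2+\nu\|P\hat x\|^2+\nu\|G\hat\xi\|^2$.
\end{ass}

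\begin{rmk}
These are the conditions of \cite{XTM} in the mean-square form in which their proofs use them. There $G$ is a random matrix, and $P,Q$ are matrix combinations of present and anticipated values. In both of our examples $Q$ has that form, and domination holds pointwise.
\end{rmk}

A \emph{reference system} is a bounded linear operator $\cB_0$ on $\HH$ such that $\cA+\cB_0:\mathbb D\to\HH$ is bijective. A \emph{solve} is one application of its inverse. The choice made in \cite{XTM} is
\begin{equation}\label{dec}
\cB_0w=(\nu P^*Px,\ \mu Q^*Qu,\ \nu G^*G\xi).
\end{equation}
As $\mu\nu=0$, this system is decoupled, and a solve consists of one martingale representation and one integration. Put
\[
\Delta=\cB_0-\cB,\qquad \cM_\alpha=\cA+\cB_0-\alpha\Delta,\qquad \cT=(\cA+\cB_0)^{-1}\Delta .
\]
The continuation step from $\alpha$ to $\alpha'$ treats the equation $\cM_{\alpha'}w=\rho$ by the iteration
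\begin{equation}\label{step}
\cM_\alpha w_{l+1}=\rho+(\alpha'-\alpha)\Delta(w_l).
\end{equation}
When the recursion is unfolded down to $\alpha=0$, every solve is applied to a linear combination of values of $\Delta$ at earlier iterates. We therefore define
\[
V_0=\{0\},\qquad V_{M+1}=V_M+\operatorname{span}\cT(V_M),\qquad d_M=\dist(w^*,V_M).
\]
Any such scheme started from zero has its output in $V_M$ after $M$ solves. This holds for all step lengths, stopping rules and warm starts from earlier iterates. It also holds with damping, Anderson acceleration or GMRES. The scalar coefficients may even be chosen with knowledge of $w^*$. If $\cT$ is affine, then $V_M$ is spanned by $\cT(0),\dots,\cT^M(0)$, so $d_M$ is exactly the best error attainable in this way with $M$ solves.

Our first example has $n=d=\delta=1$, $a>\pi/2$, $L\ge1$ and $T\ge2$:
\begin{equation}\label{ex1}
\left\{\begin{aligned}
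dx&=-a\,x_-\,dt+(1-Lz)\,dW,& x(0)&=0,\\
dy&=a\,y_+\,dt+z\,dW+\sum_ik^{(i)}dH^{(i)},& y(T)&=Lx(T).
\end{aligned}\right.
\end{equation}
The shifted terms cancel in the pairing, so $\langle\cB(w)-\cB(\bar w),\hat w\rangle=L\|\hat z\|^2+L\|\hat\xi\|^2$. Thus Assumption \ref{a2} holds with $\nu=0$ and $Qu=C_0z$ whenever $\mu C_0^2\le L\le|C_0|/\mu$. For $L=1$ one can take $\mu=C_0=1$ for every $T$. The corresponding reference systems \eqref{dec} are
\begin{equation}\label{beta}
\cB_0(x,y,z,k,\xi)=(0,0,\beta Lz,0,0),
\end{equation}
with $\beta=\mu C_0^2/L\in(0,1]$. We also allow $\beta=0$, for which $\cT$ is the Picard map with all coefficients frozen.

\begin{thm}\label{thm:main}
Consider \eqref{ex1} with the reference system \eqref{beta}, $\beta\in[0,1]$, and put $\kappa=Le^{\gamma T}$. There are $c,\kappa_0>0$, depending only on $a$, such that the following hold.

(i) If $\kappa\ge\kappa_0$, then for all $M\ge0$,
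\[
d_M\ge cT\kappa^{-1/2}\exp\big(-20Me^{-c\kappa}\big).
\]
If in addition $T=2$, then $d_M\ge c\|w^*\|$ for all $M\le e^{cL}$.

(ii) For each $\eta>0$ there is $C_\eta$, depending only on $a$ and $\eta$, such that
\[
d_M\le\exp\big(\kappa_\eta-Me^{-\kappa_\eta}\big),\qquad\text{where }\kappa_\eta=C_\eta Le^{(\gamma+\eta)T}.
\]

(iii) Let $\kappa\ge\kappa_0$ and $0=\alpha_0<\dots<\alpha_m=1$. Suppose that for each $j<m$ the iteration \eqref{step} from $\alpha_j$ to $\alpha_{j+1}$, with $\rho=0$ and $w_0=0$, stays bounded in $\HH$. Then $m\ge c\kappa$.
\end{thm}

By (iii), the step length in the continuation lemma of \cite{XTM} must be exponentially small in $T$ in the worst case, whatever estimates are used to prove it.

We next consider the \emph{alternating map} $\cP$. Given $u$, solve the forward equation of \eqref{sys} for $x$. With this $x$, solve the backward equation and call its solution $\cP(u)$. Let $\mathcal U$ be the smallest closed linear subspace that $\cP$ maps into itself.

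Our second example has $n=d=\delta=1$ and $T=3$. For $t\in[0,1)$ put
\[
\lambda(t)=5e^{2\pi it},\qquad \Theta=\frac{\lambda(\lambda+10)}{8\lambda-20}.
\]
Define real coefficients by
\begin{equation}\label{ex2}
\begin{gathered}
\sigma+ig^{(1)}=1-\Theta(t)(z+ik^{(1)})\ \text{ on }[0,1),\qquad f=-2x+2y_+\ \text{ on }[1,2),\\
b=-y\ \text{ on }[2,3],\qquad\Phi(x)=10x,
\end{gathered}
\end{equation}
and let all other values of the coefficients be zero.

\begin{thm}\label{thm:alt}
The system \eqref{ex2} satisfies Assumptions \ref{a1} and \ref{a2} with $\mu=1/4$ and $\nu=0$, and $\dist(u^*,\mathcal U)\ge1/9$.
\end{thm}

The backward solution of \eqref{ex2} is linear in $x$. Averaging the forward iterates therefore does not lead outside $\mathcal U$ either.

\begin{thm}\label{thm:up}
Let Assumptions \ref{a1} and \ref{a2} hold. Then \eqref{sys} has a unique solution $w^*$. There is $C$, depending only on $\Lambda,\mu,\nu$, such that for every integer $N\ge1$ a continuation scheme started from zero reaches the error $4^{-N}\|w^*\|$ with at most

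(i) $N\exp(e^{C(1+T)})$ solves of the reference system \eqref{dec}, or

(ii) $Ne^{C(1+T)}$ solves of the reference system $\cB_0=\Lambda_0\,\mathrm{Id}$, where $\Lambda_0=\Lambda_0(\Lambda)\ge1$ is a Lipschitz constant of $\cB$ on $\HH$. Each such solve reduces to one linear backward and one linear forward equation without shifts.
\end{thm}

We begin with two lemmas on \eqref{ex1}. Put
\[
\beta_\alpha=\beta+(1-\beta)\alpha,\qquad D(\alpha,s)=1+\alpha\beta_\alpha L^2h(\alpha,s)^2 .
\]
For $w\in\HH$ and almost every $r\in(0,T)$ let
\[
X(t)=[x(t)](r),\qquad Y(t)=[y(t)](r),\qquad Z=\E z(r),\qquad\Xi=[\xi](r).
\]
The functions $X,Y$ vanish outside $[r,T]$. With $|w|_r^2=\Xi^2+Z^2+\int_r^T(X^2+Y^2)\,dt$ we have
\begin{equation}\label{bessel}
\int_0^T|w|_r^2\,dr\le\|w\|^2 .
\end{equation}

\begin{lem}\label{lem:eig}
Suppose that $D(\alpha,T-r)=0$ and $|\alpha-1|\le1/T$, and put $z_*=-1/(\beta_\alpha L)$. There is a complex-valued linear functional $\ell_r$ of $(X,Y,Z,\Xi)$ such that
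\begin{equation}\label{eig}
\alpha\,\ell_r(\cT w)=\ell_r(w)+z_*,\qquad|\ell_r(w)|\le Ce^{\gamma T}|w|_r .
\end{equation}
Here $C$ depends only on $a$, and for each $w$ a null set of $r$, independent of $\alpha$, is excluded.
\end{lem}

\begin{proof}
Let primes refer to $w'=\cT w$. Then $y'(T)=L\xi$ and
\begin{align*}
dx'&=-ax_-\,dt+\big(1-(1-\beta)Lz-\beta Lz'\big)dW,\\
dy'&=ay_+\,dt+z'dW+\sum_ik'^{(i)}dH^{(i)} .
\end{align*}
Taking kernels at $r$, we get on $[r,T]$
\[
\begin{aligned}
\dot X'(t)&=-aX(t-1),&\quad X'(r)&=1-(1-\beta)LZ-\beta LZ',&\quad X'(T)&=\Xi',\\
\dot Y'(t)&=aY(t+1),& Y'(r)&=Z',& Y'(T)&=L\Xi .
\end{aligned}
\]
Define, on $[r,T]$ and as zero elsewhere,
\[
X_*(t)=h(\alpha,t-r),\qquad Y_*(t)=\alpha L\,h(\alpha,T-r)\,h(\alpha,T-t).
\]
Then $\dot X_*(t)=-\alpha aX_*(t-1)$, $\dot Y_*(t)=\alpha aY_*(t+1)$ and $Y_*(T)=\alpha LX_*(T)$. Since $D=0$, we have $Y_*(r)=z_*$. Also $X_*(r)=1=-\beta_\alpha Lz_*$.

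By the boundary values, the increment of $X'Y_*-X_*Y'$ over $[r,T]$ equals
\[
LX_*(T)(\alpha\Xi'-\Xi)-(1-\beta)Lz_*(\alpha Z'-Z)-z_* .
\]
By the differential equations and a shift of the time variable, it also equals
\[
a\int_r^T\big[(\alpha X'-X)(t)\,Y_*(t+1)+X_*(t-1)\,(\alpha Y'-Y)(t)\big]dt .
\]
This proves the identity in \eqref{eig} for
\[
\ell_r(w)=LX_*(T)\,\Xi-(1-\beta)Lz_*Z-a\int_r^T\big[X(t)Y_*(t+1)+X_*(t-1)Y(t)\big]dt .
\]
Finally, $|LX_*(T)|=|\alpha\beta_\alpha|^{-1/2}\le2$ and $|Lz_*|\le2$. By Lemma \ref{lem:h}(i), the $L^2$ norms of $X_*$ and $Y_*$ are then at most $Ce^{\gamma T}$. This gives the bound in \eqref{eig}.
\end{proof}

The next lemma locates the channel.

\begin{lem}\label{lem:arc}
Let $\kappa$ be large and let $s_0$ be as in Lemma \ref{lem:h}. There are real numbers $F_1,F_2$ with $|F_1|\ge cT\kappa$ and $c\kappa\le|F_2|\le C\kappa$, and an arc $\zeta$ as in Lemma \ref{lem:low} with $U\ge c\kappa$, such that
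\[
\lambda(\tau)=1+\zeta(\tau)/F_1,\qquad\alpha(\tau)=1/\lambda(\tau),\qquad r(\tau)=T-s_0+\tau/F_2
\]
satisfy $r(\tau)\in(0,T)$, $|\alpha(\tau)-1|\le1/T$ and $D(\alpha(\tau),T-r(\tau))=0$ for $|\tau|\le U$. All constants depend only on $a$.
\end{lem}

\begin{proof}
For $|\lambda-1|\le1/(2T)$ and $1<s<T$ put $\alpha=1/\lambda$ and
\[
F(\lambda,s)=L\sqrt{\alpha\beta_\alpha}\,h(\alpha,s),
\]
with the principal square root. Here $|\alpha-1|\le2/(3T)$. The function $F$ is holomorphic in $\lambda$, is $C^1$ in $s$, and is real for real $\lambda$. Moreover $D=1+F^2$.

By Lemma \ref{lem:h}(i) and the equation for $h$, we have $|F|+|F_s|\le C\kappa$, and $F_s$ is $C\kappa$-Lipschitz in $s$. For $|\lambda-1|\le1/(4T)$, Cauchy's estimates give $|F_{\lambda\lambda}|\le CT^2\kappa$ and $|F_{\lambda s}|\le CT\kappa$.

Let $F_1=F_\lambda(1,s_0)$ and $F_2=F_s(1,s_0)$. They obey the stated bounds by Lemma \ref{lem:h}(ii). Hence, for a small $c_1>0$, the ratios $F_\lambda/F_1$ and $F_s/F_2$ are within $1/10$ of $1$ whenever $|\lambda-1|\le c_1/T$ and $|s-s_0|\le c_1$.

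Set $\Psi(\zeta,\tau)=F(1+\zeta/F_1,\,s_0-\tau/F_2)$ and $U=c_2\kappa$, with $c_2$ small. Then
\[
\Psi(0,0)=0,\qquad|\Psi_\zeta-1|\le\tfrac1{10},\qquad|\Psi_\tau+1|\le\tfrac1{10}\qquad(|\zeta|\le2U,\ |\tau|\le U).
\]
Take $\kappa$ so large that $U\ge8$. The map $\zeta\mapsto\zeta-\Psi(\zeta,\tau)+i$ is a contraction of the disc $|\zeta|\le2U$ into its interior, since its values have modulus at most $0.2U+1.1U+1$. Its fixed point $\zeta(\tau)$ satisfies $\Psi=i$, so $D=0$ there.

We have $|\zeta(0)|\le10/9$, and the implicit function theorem gives $|\zeta'-1|\le2/9$. Since $\Psi$ is real for real $\zeta$,
\[
1=\Im\Psi(\zeta,\tau)=\Im\zeta\int_0^1\Re\Psi_\zeta(\Re\zeta+it\Im\zeta,\tau)\,dt
\]
at $\zeta=\zeta(\tau)$. Therefore $10/11\le\Im\zeta(\tau)\le10/9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Apply Lemma \ref{lem:eig} along the arc of Lemma \ref{lem:arc}. It gives $\ell_r(\cT w)=\lambda(\ell_r(w)+z_*)$ for almost every $\tau$. By induction, each $w\in V_M$ satisfies $\ell_r(w)=z_*\lambda R_0(\lambda)$, where $R_0$ is a real polynomial of degree less than $M$ that does not depend on $\tau$. Since $\cT w^*=w^*$, we also have $\ell_r(w^*)=z_*/(\alpha-1)$. Thus
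\[
\ell_r(w^*-w)=\frac{z_*}{\alpha-1}\big(1-(1-\lambda)R_0(\lambda)\big)=-z_*\lambda F_1\frac{R(\zeta)}{\zeta},
\]
where $R$ is a real polynomial of degree at most $M$ with $R(0)=1$.

Now $|z_*\lambda F_1|\ge cTe^{\gamma T}$, so \eqref{eig} gives $|w^*-w|_r\ge cT|R(\zeta)|/|\zeta|$. By \eqref{bessel} and Lemma \ref{lem:low},
\[
\|w^*-w\|^2\ge\frac{cT^2}{|F_2|}\int_{-U}^U\frac{|R(\zeta)|^2}{|\zeta|^2}\,d\tau\ge\frac{cT^2}\kappa\exp\big(-40Me^{-c\kappa}\big).
\]
This is the first claim.

Suppose that $D(\alpha,\cdot)$ has no zero on $[0,T]$. Substitution shows that $w=\alpha\cT w$ has the solution $w_\alpha$ given by $k=0$, $\xi=x(T)$ and
\begin{equation}\label{expl}
\begin{aligned}
\sigma_\alpha(r)&=\frac\alpha{D(\alpha,T-r)},& x(t)&=\int_0^th(\alpha,t-r)\,\sigma_\alpha(r)\,dW_r,\\
z(t)&=\alpha Lh(\alpha,T-t)^2\sigma_\alpha(t),\quad& y(t)&=\alpha Lh(\alpha,T-t)\,\E^{\mathcal F_t}[x(T)].
\end{aligned}
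\end{equation}
At $\alpha=1$ this is $w^*$. If $T=2$, then $h(1,s)=1-a(s-1)^+$ on $[0,T]$, and
\[
\|w^*\|^2\le C\int_0^2\frac{ds}{1+L^2h(1,s)^2}\le\frac CL .
\]
Together with the first claim, this proves the second.

(ii) We have
\begin{equation}\label{Dq}
D(q^2,s)=1+\beta\big(Lq\,h(q^2,s)\big)^2+(1-\beta)\big(Lq^2h(q^2,s)\big)^2 .
\end{equation}
The two functions in parentheses are real for real $q$. By Lemma \ref{lem:h}(i), their $q$-derivatives are at most $C_\eta Le^{(\gamma+\eta)T}$ on a neighbourhood of $[-1,1]$ that depends only on $a$ and $\eta$. Choose $1/\varepsilon=C'_\eta Le^{(\gamma+\eta)T}$ with $C'_\eta$ large. Then their imaginary parts have modulus at most $\frac12$ within distance $2\varepsilon$ of $[-1,1]$, and so $\Re D\ge\frac34$ there.

By \eqref{expl}, the map $q\mapsto w_{q^2}$ is holomorphic on this set, with values in the complexification of $\HH$ and norm at most $C\varepsilon^{-3}$. Comparing Taylor coefficients in $w_\alpha=\alpha\cT w_\alpha$ gives $w^{(1)}=\cT(0)$ and $w^{(j+1)}=\cT(w^{(j)})-\cT(0)$. Hence $w^{(j)}\in V_j$, and Lemma \ref{lem:conf} proves (ii).

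(iii) Put $t_j=\alpha_{j+1}-\alpha_j$. The iteration \eqref{step} reads $w_{l+1}=\alpha_j\cT w_{l+1}+t_j\cT w_l$. Along the arc, \eqref{eig} turns this into
\[
(\alpha(\tau)-\alpha_j)\,\ell_r(w_{l+1})=t_j\,\ell_r(w_l)+\alpha_{j+1}z_*,\qquad\ell_r(w_0)=0 .
\]
Suppose that $t_j>|\alpha(\tau)-\alpha_j|$ for some $\tau$. Then $|\ell_r(w_l)|\to\infty$ for almost every $r$ in an interval. By \eqref{bessel} and Fatou's lemma, $\|w_l\|\to\infty$, which is excluded. Hence $t_j$ is at most the distance from $\alpha_j$ to the arc $\alpha(\cdot)$.

The real part of $\zeta$ covers $[-U/4,U/4]$, and $|\Im\zeta|\le2$. So every point of $[\underline\alpha,1]$, where $\underline\alpha=1-cU/|F_1|$, is within $C/|F_1|$ of the arc. It follows that
\[
\alpha_{j+1}\le\max(\alpha_j,\underline\alpha)+C/|F_1|\qquad\text{for all }j<m.
\]
Therefore $1\le\underline\alpha+mC/|F_1|$, that is, $m\ge cU$.
\end{proof}

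\begin{proof}[Proof of Theorem \ref{thm:alt}]
Write $\lambda=5q$ with $|q|=1$. Then $\Theta=\frac54(2+q)/(2-\bar q)$, and so
\[
|\Theta|\le\frac{15}4,\qquad\Re\Theta=\frac54\cdot\frac{4-\Re q^2}{|2-q|^2}\ge\frac5{12}.
\]
Let $Qu=(z,k^{(1)})\mathbf 1_{[0,1)}+(y,0)\mathbf 1_{[2,3]}$. Domination holds pointwise with $\mu=1/4$. The map $\Phi$ is increasing, and
\[
\langle\Gamma(\theta)-\Gamma(\bar\theta),\hat\theta\rangle=-\E\int_0^1\Re\Theta\,|\hat z+i\hat k^{(1)}|^2dt-\E\int_1^2\Big[2\big(\hat x(t)-\tfrac12\hat y(t+1)\big)^2+\tfrac12\hat y(t+1)^2\Big]dt .
\]
This is at most $-\frac14\|Q\hat u\|^2$, so the assumptions hold.

Write $\{\xi\}=[\xi]+i[\xi]_1$, restricted to $(0,1)$. For an input $u$, define two functions on $(0,1)$ by
\[
Z=\E(z+ik^{(1)}),\qquad Y=\Big\{\int_2^3y\,dt\Big\}.
\]
Let $x$ be the forward solution, and let primes refer to $u'=\cP(u)$. The process $x$ is constant on $[1,2]$, and
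\[
X:=\{x(1)\}=1-\Theta Z,\qquad\{x(3)\}=X-Y .
\]
On $[2,3]$ we have $y'(t)=10\,\E^{\mathcal F_t}[x(3)]$, so $\{y'(t)\}=Y'=10(X-Y)$. On $[0,1]$ the process $y'$ is a martingale, so $Z'=\{y'(1)\}$. The equation on $[1,2]$ then gives
\[
Z'=Y'+2X-2Y'=2X-Y' .
\]

Put $\chi=10/(\lambda+10)$ and $\ell(u)=\Theta\,(Z+\chi Y)$. We have $10(1-\chi)=\lambda\chi$ and $\Theta(2-\lambda\chi)=-\lambda$. Therefore
\[
\ell(\cP u)=\Theta\big((2-\lambda\chi)X+\lambda\chi Y\big)=\lambda\big(\ell(u)-1\big).
\]
Since $\cP$ is affine and continuous, $\mathcal U$ is the closed span of the iterates $\cP^j(0)$. For each of them, $\ell$ is a polynomial in $\lambda$ without constant term. Hence $\int_0^1\ell(u)\,dr=0$ for all $u\in\mathcal U$. For the fixed point $u^*$, on the other hand, $\ell(u^*)=\lambda/(\lambda-1)$, whose integral over $(0,1)$ is $1$.

Since $|\chi|\le2$ and $\int_0^1(|Z|^2+|Y|^2)\,dr\le\|u\|^2$, the functional $u\mapsto\int_0^1\ell(u)\,dr$ has norm at most $15\sqrt5/4<9$. The theorem follows.
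\end{proof}

For the upper bounds we need the a priori estimate of \cite[Lemma 3.2]{XTM}. We repeat its short proof to record the dependence on $T$.

\begin{lem}\label{lem:apriori}
Under Assumptions \ref{a1} and \ref{a2}, with the reference system \eqref{dec},
\[
\|w-\bar w\|\le K\|\cM_\alpha w-\cM_\alpha\bar w\|\qquad(w,\bar w\in\mathbb D,\ \alpha\in[0,1]),
\]
where $K=e^{C(1+T)}$ and $C$ depends only on $\Lambda,\mu,\nu$.
\end{lem}

\begin{proof}
We use the standard estimates for a delayed forward equation and an anticipated backward equation \cite[Section 2]{XTM}. The distance between two solutions is at most $K_0$ times the $L^2$ distance between the two sets of coefficients and terminal values, evaluated along one of the solutions. These estimates come from It\^o's formula and Gronwall's inequality, which give $K_0=e^{C(1+T)}$.

Let $\epsilon=\|\cM_\alpha w-\cM_\alpha\bar w\|$. By \eqref{skew} and monotonicity,
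\[
\mu\|Q\hat u\|^2+\nu\|P\hat x\|^2+\nu\|G\hat\xi\|^2\le\epsilon\|\hat w\| .
\]
If $\mu>0$, domination and the forward estimate give $\|(\hat x,\hat\xi)\|\le CK_0(\|Q\hat u\|+\epsilon)$. The backward estimate then gives $\|\hat u\|\le CK_0(\|(\hat x,\hat\xi)\|+\epsilon)$. If $\nu>0$, we get first $\|\hat u\|\le CK_0(\|P\hat x\|+\|G\hat\xi\|+\epsilon)$, and then $\|(\hat x,\hat\xi)\|\le CK_0(\|\hat u\|+\epsilon)$. In both cases $\|\hat w\|\le CK_0^2(\sqrt{\epsilon\|\hat w\|}+\epsilon)$, so $\|\hat w\|\le CK_0^4\epsilon$.
\end{proof}

\begin{lem}\label{lem:nest}
Fix a reference system and $0=\alpha_0<\dots<\alpha_m=1$. Suppose that for each $j<m$,
\[
\|\hat w\|\le K_j\|\cM_{\alpha_j}w-\cM_{\alpha_j}\bar w\|\ \text{ on }\mathbb D,\qquad(\alpha_{j+1}-\alpha_j)\,K_j\operatorname{Lip}(\Delta)\le\tfrac15 .
\]
Then every $\cM_{\alpha_j}$ is bijective, and $2^mN$ solves give an element of $V_{2^mN}$ within $4^{-N}\|w^*\|$ of $w^*$.
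\end{lem}

\begin{proof}
Each step \eqref{step} is a $\frac15$-contraction, so bijectivity follows by induction. Define $\mathcal R_0(\rho,w)=(\cA+\cB_0)^{-1}\rho$. Let $\mathcal R_{j+1}(\rho,w)$ be the result of applying twice the update
\[
w\ \longmapsto\ \mathcal R_j\big(\rho+(\alpha_{j+1}-\alpha_j)\Delta(w),\,w\big).
\]
Then $\mathcal R_j$ uses $2^j$ solves. We claim that
\[
\|\mathcal R_j(\rho,w)-\cM_{\alpha_j}^{-1}\rho\|\le\tfrac14\|w-\cM_{\alpha_j}^{-1}\rho\| .
\]
This is clear for $j=0$. Assume it for $j$, and let $w$ be at distance $\epsilon$ from $\cM_{\alpha_{j+1}}^{-1}\rho$. The result of the exact step \eqref{step} is within $\epsilon/5$ of this target, hence within $6\epsilon/5$ of $w$. The update is therefore within $\epsilon/5+3\epsilon/10=\epsilon/2$ of the target, and two updates prove the claim for $j+1$.

Now apply $\mathcal R_m(0,\cdot)$ $N$ times, starting from $0$. Every right-hand side that occurs is a linear combination of values of $\Delta$ at earlier iterates, so the output lies in $V_{2^mN}$.
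\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
(i) By Lemma \ref{lem:apriori}, Lemma \ref{lem:nest} applies with $m=1+\lfloor5K\operatorname{Lip}(\Delta)\rfloor$ equal steps. This also gives unique solvability.

(ii) We first solve $\cA w+\Lambda_0w=(\rho^f,\rho^b,\rho^\sigma,\rho^g,\rho^T)$. Let $\dot\Pi=\Lambda_0(\Pi^2-1)$ with $\Pi(T)=\Lambda_0$, so that $1\le\Pi\le\Lambda_0$ on $[0,T]$. The substitution $y=\Pi x+\tilde y$ leads to
\[
d\tilde y=(\Lambda_0\Pi\tilde y+\rho^f-\Pi\rho^b)\,dt+\tilde z\,dW+\sum_i\tilde k^{(i)}dH^{(i)},\qquad\tilde y(T)=-\rho^T,
\]
with $(1+\Lambda_0\Pi)(z,k)=(\tilde z,\tilde k)+\Pi(\rho^\sigma,\rho^g)$. After this, $x$ solves a linear forward equation. The solution is unique by \eqref{skew}.

For this reference system $\operatorname{Lip}(\Delta)\le2\Lambda_0$. By \eqref{skew} and monotonicity, the estimate required in Lemma \ref{lem:nest} holds at each $\alpha<1$ with constant $1/((1-\alpha)\Lambda_0)$. Hence the steps between the points $\alpha_j=1-(9/10)^j$ are admissible.

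Stop at the first $m$ with $1-\alpha_m\le1/(20\Lambda_0K)$. The operator $\cM_1$ does not depend on the reference system, and $\cM_{\alpha_m}=\cM_1+(1-\alpha_m)\Delta$. By Lemma \ref{lem:apriori} we may take $K_m=2K$, so a last step to $\alpha=1$ is admissible. The cost is $2^{m+1}N\le4(20\Lambda_0K)^7N$.
\end{proof}

\section{Applications in linear quadratic problem}

Let $a>\pi/2$, $L\ge1$ and $T\ge2$. Consider the scalar control system
\begin{equation}\label{lq}
dx=-a\,x(t-1)\,dt+(1+v(t))\,dW,\qquad x=0\ \text{ on }[-1,0],
\end{equation}
where the control $v$ is predictable and square integrable.

\medskip\noindent\textbf{Problem (LQ).} Minimize
\[
J(v)=\frac12\E\Big[\frac1L\int_0^Tv^2dt+Lx(T)^2\Big].
\]

After a constant second state component is added to carry the term $dW$, this is a case of Problem (LQDL) in \cite{XTM}. Its Hamiltonian system is \eqref{ex1}, with $v=-Lz$. Indeed, put $h_r=h(1,T-r)$. Then $x(T)=\int_0^Th_r(1+v(r))\,dW_r$, and
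\[
J(v)=\frac12\E\int_0^T\Big[\frac{v^2}L+Lh_r^2(1+v)^2\Big]dr .
\]
The unique minimizer is $v(r)=-L^2h_r^2/(1+L^2h_r^2)$, in agreement with \eqref{expl}.

\begin{thm}\label{thm:lq}
Let $\beta\in[0,1]$ and $\kappa=Le^{\gamma T}$. For the Hamiltonian system of Problem (LQ) and the reference system \eqref{beta}, let $N^*$ be the least $M$ with $d_M\le1/\kappa$.

(i) For fixed $L$, $\log\log N^*=(\gamma+o(1))T$ as $T\to\infty$. For fixed $T$, the ratio $L^{-1}\log N^*$ stays between two positive constants as $L\to\infty$.

(ii) The same accuracy is reached with $C\kappa\log\kappa$ evaluations of the alternating map, using Chebyshev acceleration.

(iii) Let $L=1$, and replace $-ax(t-1)$ in \eqref{lq} by $A(t)x(t)$, where $A$ is deterministic and $|A|\le a$. For the resulting Hamiltonian system and the reference system \eqref{beta},
\[
d_M\le\exp\big(CT-Me^{-CT}\big).
\]
In (ii) and (iii), $C$ depends only on $a$.
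\end{thm}

\begin{proof}
(i) For large $\kappa$, Theorem \ref{thm:main} gives
\[
\tfrac1{20}e^{c\kappa}\le N^*\le1+e^{\kappa_\eta}(\kappa_\eta+\log\kappa)
\]
for every $\eta>0$. Both claims follow.

(ii) One evaluation of $\cP$ sends $z$ to $Lh_r^2(1-Lz)$. It therefore gives the residual of the linear equation $(1+L^2h_r^2)z=Lh_r^2$. The operator on the left is self-adjoint, with spectrum in $[1,C\kappa^2]$. After $M$ steps, the Chebyshev iteration has error at most $2e^{-cM/\kappa}\|z^*\|$, and $\|z^*\|\le\sqrt T$. One more evaluation recovers all the components. By Lemma \ref{lem:h}(i), it multiplies the error by at most $C\kappa^2$.

(iii) Formulas \eqref{expl} and \eqref{Dq} remain valid when each $h(\alpha,t-r)$ is replaced by $\exp(\alpha\int_r^tA)$. Let $\varepsilon=c/T$ with $c$ small, and let $q$ be within $2\varepsilon$ of $[-1,1]$. If $|q|<20\varepsilon$, both squares in \eqref{Dq} have modulus at most $\frac14$. Otherwise $q$ makes an angle of at most $\arcsin\frac1{10}$ with the real axis, and $|\Im q^2|\le8\varepsilon$. Both squares then have argument of modulus at most $4\arcsin\frac1{10}+16\varepsilon aT<\pi/2$. In either case $\Re D\ge\frac34$, and so $\|w_{q^2}\|\le e^{CT}$. Lemma \ref{lem:conf} completes the proof.
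\end{proof}

\begin{rmk}
(i) The square of the norm of $\HH$ is at most $1+T$ times the square of the norm used in \cite{XTM}, which contains the suprema of $x$ and $y$. The first bound of Theorem \ref{thm:main}(i), without its factor $T$, therefore holds in that norm too. The proof is unchanged if $H^{(1)}$ drives \eqref{lq} in place of $W$, with $k^{(1)}$ in place of $z$.

(ii) Theorem \ref{thm:main} concerns the whole solution $(x,y,z)$ and the spaces $V_M$. We claim no lower bound for the control alone. By Theorems \ref{thm:up}(ii) and \ref{thm:lq}(ii), the doubly exponential bound does not extend to all reference systems or to all algorithms. We do not determine the optimal cost over all methods.
\end{rmk}

\end{document}
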